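# Viscosity-type extragradient algorithm for common solutions: no uniform fluctuation bound for monotone problems and no uniform metastability for pseudomonotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Husain and Asad proved that a viscosity-type extragradient algorithm converges strongly to a common solution of a pseudomonotone equilibrium problem and a fixed point problem. We study how uniform this convergence can be, and give two constructions that work for every admissible sequence of viscosity weights. The first uses smooth pseudomonotone operators in the plane, with a homothety as the contraction. The iterates can pass arbitrarily close to any finite list of points in the disc given by the a priori bound, in any prescribed order, and they have no uniform rate of metastability. The second uses monotone $L$-Lipschitz operators on $\mathbb R^{10}$, a linear projection and a constant contraction. The iterates stay in the unit ball and can make arbitrarily many jumps of size $\kappa/1000$. Here $\kappa=\tau_0L$, where $\tau_0$ is the initial step size, and $\kappa$ is at most the parameter $\eta<1$ of the step size rule. In this range of $\kappa$ we also show that monotone operators and averaged mappings do admit a uniform rate of metastability. For a constant contraction and weights $(n+2)^{-a}$, $0<a<1$, the order $\kappa$ of the jumps is optimal.

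**Keywords** Extragradient method · Viscosity approximation method · Pseudomonotone operator · Fluctuations · Metastability

**Mathematics Subject Classification** 47H05 · 47H10 · 47J25

## 1 Introduction

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $\Lambda$ be the set of fixed points of a mapping $S:\mathcal H\to\mathcal H$. For nonexpansive $S$, Moudafi [18] approximated a point of $\Lambda$ by the viscosity method

$$u_{n+1}=\psi_n\phi(u_n)+(1-\psi_n)Su_n, \tag{1.1}$$

where $\phi$ is a contraction. A constant $\phi$ gives the iteration of Halpern [8], whose implicit counterpart is due to Browder [4].

The equilibrium problem for a bi-function $g$ asks for $z\in\mathcal K$ with $g(z,v)\ge0$ for all $v\in\mathcal K$. When $g(u,v)=\langle\mathcal Au,v-u\rangle$, it is the variational inequality

$$\langle\mathcal Az,v-z\rangle\ge0,\quad\forall\,v\in\mathcal K. \tag{1.2}$$

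We write $\Gamma$ for its solution set. Hieu et al. [20] solved pseudomonotone equilibrium problems by a version of the extragradient method [16] with an explicit step size rule. Husain and Asad [9] inserted that method into (1.1). For a $\psi$-strongly quasi-nonexpansive $S$ with $I-S$ demiclosed at zero, they showed that the iterates are bounded [9, Theorem 3.2] and converge strongly to a point of $\Omega:=\Gamma\cap\Lambda$ [9, Theorem 3.3]. Their only conditions on the weights are

$$\psi_n\in(0,1),\qquad\psi_n\to0,\qquad\sum_n\psi_n=\infty. \tag{1.3}$$

It is natural to ask for a quantitative form of this theorem. Effective rates of convergence already fail for Halpern's iteration [19], but there are two standard substitutes [2, 14]. The stronger is a uniform bound on the number of $\varepsilon$-fluctuations. Such bounds, of order $\varepsilon^{-2}$, hold for Browder's scheme by an inequality in [8], and for ergodic averages [10], which are Halpern iterates of a linear mapping. The weaker is a uniform rate of metastability. Such rates were obtained by Kohlenbach [12] for the Browder and Halpern schemes, and by Körnlein [15] and Kohlenbach and Pinto [13] for viscosity methods; see [5, 6] for recent extensions.

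These results concern nonexpansive mappings. They do not cover the algorithm of [9], since an extragradient step can increase distances even for a monotone operator [7]. To our knowledge, neither question has been settled for this algorithm.

In this paper we answer both, using only variational inequalities. Let $L$ be a Lipschitz constant of $\mathcal A$, let $\tau_0$ and $\eta$ be the parameters of the step size rule, and suppose that $\kappa:=\tau_0L\le\eta$. We scale the a priori bound on the iterates to $1$.

1. For pseudomonotone operators there is no uniform rate of metastability, even in $\mathbb R^2$ with $S=I$. When $\phi$ is a homothety, the iterates can visit, to any accuracy, any finite list of points allowed by the a priori bound (Theorem 3.1).
2. For monotone operators and averaged $S$ there is a uniform rate of metastability (Theorem 3.3). However, the number of fluctuations of size $\kappa/1000$ is unbounded, even when $S$ is a linear projection and $\phi$ is constant (Theorem 3.2).
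3. In the monotone case, with constant $\phi$ and $\psi_n=(n+2)^{-a}$, $0<a<1$, fluctuations of any fixed size above $2\kappa/\sqrt{1-\kappa^2}$ are uniformly bounded in number. If $S=I$ or $\mathcal A=0$, this holds for every size (Theorem 3.4).

The negative results hold for every sequence satisfying (1.3), so no choice of weights removes them. The third statement shows that the loss in the monotone case comes from combining the two methods.

Section 2 collects definitions and lemmas. The four theorems are proved in Sect. 3, and Sect. 4 draws their consequences. Section 5 finds the exact order of growth of the number of fluctuations for harmonic weights.

## 2 Preliminaries

We write $P_{\mathcal K}$ for the metric projection, so that $w=P_{\mathcal K}u$ if and only if $w\in\mathcal K$ and $\langle u-w,v-w\rangle\le0$ for all $v\in\mathcal K$. We identify $\mathbb C$ with $\mathbb R^2$ and always use the real inner product.

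**Definition 2.1** An operator $\mathcal A:\mathcal H\to\mathcal H$ is

(i) monotone if $\langle\mathcal Au-\mathcal Av,u-v\rangle\ge0$ for all $u,v$;

(ii) pseudomonotone if $\langle\mathcal Au,v-u\rangle\ge0$ implies $\langle\mathcal Av,v-u\rangle\ge0$.

**Definition 2.2** Let $\psi>0$. A mapping $S$ is averaged with constant $\psi$ if

$$\|Su-Sv\|^2\le\|u-v\|^2-\psi\|(u-Su)-(v-Sv)\|^2,\quad\forall\,u,v\in\mathcal H. \tag{2.1}$$

It is $\psi$-strongly quasi-nonexpansive if $\Lambda\ne\emptyset$ and (2.1) holds whenever $v\in\Lambda$. Firmly nonexpansive mappings, such as projections, are those satisfying (2.1) with $\psi=1$.

**Definition 2.3** [2, 14] Let $\mathcal F$ be a family of sequences, each in a Hilbert space.

(i) The number $\mathrm{Fl}_\varepsilon(u)$ of $\varepsilon$-fluctuations of $u=\{u_n\}$ is the supremum of all $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|u_{j_k}-u_{i_k}\|\ge\varepsilon$ for every $k$.

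(ii) $\mathcal F$ has a uniform rate of metastability if, for every $\varepsilon>0$ and $f:\mathbb N\to\mathbb N$, there is $M$ such that each $u\in\mathcal F$ has an index $n\le M$ with $\operatorname{diam}\{u_n,\dots,u_{n+f(n)}\}\le\varepsilon$.

If $\sup_{u\in\mathcal F}\mathrm{Fl}_\varepsilon(u)<\infty$ for every $\varepsilon$, then $\mathcal F$ has a uniform rate of metastability. This in turn implies that every member of $\mathcal F$ converges.

**Lemma 2.1** [3] *The fixed point set of a nonexpansive mapping $R:\mathcal H\to\mathcal H$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Rx_n\to0$, then $Rx=x$.*

**Lemma 2.2** [11] *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.3** (cf. [21]) *Let $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If real sequences satisfy $b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\delta_n$ for all large $n$, then $\limsup b_n\le\limsup\delta_n$.*

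Let $\mathcal A$ be $L$-Lipschitz, let $\tau>0$ and suppose that $\kappa=\tau L<1$. For $y\in\mathcal H$, let $Jy$ be the unique solution of $p=P_{\mathcal K}(y-\tau\mathcal Ap)$. The fixed point set of $J$ is $\Gamma$. If $\mathcal A$ is monotone, then $J$ is the resolvent of (1.2) and is nonexpansive [3]. The case $y=p$ of the next lemma is the classical estimate of [16].

**Lemma 2.4** *Let $w=P_{\mathcal K}(u-\tau\mathcal Au)$ and $v=P_{\mathcal K}(u-\tau\mathcal Aw)$. Then*

$$\|v-w\|\le\kappa\|u-w\|,\qquad(1-\kappa)\|u-Ju\|\le\|u-w\|. \tag{2.2}$$

*If $p\in\mathcal K$ and $y\in\mathcal H$ satisfy $\tau\langle\mathcal Aw,w-p\rangle\ge\langle y-p,w-p\rangle$, then*

$$\|v-p\|^2\le\|u-y\|^2-\|(u-w)-(y-p)\|^2+\kappa^2\|u-w\|^2. \tag{2.3}$$

*In particular, (2.3) holds when $\mathcal A$ is pseudomonotone and $y=p\in\Gamma$, and when $\mathcal A$ is monotone and $p=Jy$.*

*Proof* Nonexpansiveness of $P_{\mathcal K}$ gives $\|v-w\|\le\kappa\|u-w\|$ and $\|w-Ju\|\le\kappa\|u-Ju\|$, hence (2.2). The inequalities $\langle u-\tau\mathcal Aw-v,p-v\rangle\le0$ and $\langle u-\tau\mathcal Au-w,v-w\rangle\le0$ give

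$$\begin{aligned}\|v-p\|^2&\le\|u-p\|^2-\|u-w\|^2-\|v-w\|^2+2\tau\langle\mathcal Au-\mathcal Aw,v-w\rangle-2\tau\langle\mathcal Aw,w-p\rangle\\&\le\|u-p\|^2-\|u-w\|^2-2\langle y-p,w-p\rangle+\kappa^2\|u-w\|^2.\end{aligned}$$

The last expression equals the right side of (2.3). In the pseudomonotone case $\langle\mathcal Aw,w-p\rangle\ge0$. In the monotone case $\tau\langle\mathcal Aw,w-p\rangle\ge\tau\langle\mathcal Ap,w-p\rangle\ge\langle y-p,w-p\rangle$. □

**Assumption 2.1** The parameters $\tau_0,L,\psi>0$, $\eta\in(0,1)$, $\xi\in[0,1)$ and a sequence $\{\psi_n\}$ satisfying (1.3) are fixed, with $\kappa:=\tau_0L\le\eta$. The operator $\mathcal A$ is $L$-Lipschitz on $\mathcal H$, and $\phi:\mathcal H\to\mathcal H$ is $\xi$-Lipschitz.

The condition $\kappa\le\eta$ does not weaken the negative results, because lowering $L$ only shrinks the class of operators.

## 3 Main result

Assumption 2.1 is in force from now on, and $\alpha_n:=(1-\xi)\psi_n$. For problem (1.2), the algorithm of [9] reads as follows.

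**Algorithm 1** (*Viscosity-type extragradient algorithm* [9])

**Initialization:** Choose $u_0\in\mathcal K$.

**Step 1:** Compute $w_n=P_{\mathcal K}(u_n-\tau_n\mathcal Au_n)$.

**Step 2:** Compute $v_n=P_{\mathcal K}(u_n-\tau_n\mathcal Aw_n)$ and $u_{n+1}=\psi_n\phi(u_n)+(1-\psi_n)Sv_n$, and set

$$\tau_{n+1}=\min\left\{\tau_n,\frac{\eta(\|u_n-w_n\|^2+\|v_n-w_n\|^2)}{2\max\{0,\langle\mathcal Au_n-\mathcal Aw_n,v_n-w_n\rangle\}}\right\}.$$

A quotient with zero denominator is read as $+\infty$.

**Remark 3.1** The quotient is at least $\eta/L\ge\tau_0$, so $\tau_n=\tau_0$ for all $n$. In [9] the algorithm also stops when $u_n=w_n$. We omit this test in order to have infinite sequences. In our two examples it is not met during the iterations that produce the stated behaviour.

We call a run of Algorithm 1 *normalised* if some $p\in\Omega$ satisfies

$$\|u_0-p\|\le1,\qquad\|\phi(p)-p\|\le1-\xi. \tag{3.1}$$

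If $\mathcal A$ is pseudomonotone and $S$ is $\psi$-strongly quasi-nonexpansive, Lemma 2.4 gives $\|u_{n+1}-p\|\le(1-\alpha_n)\|u_n-p\|+\alpha_n$. Hence $\|u_n-p\|\le1$ for all $n$. This is the bound from the proof of [9, Theorem 3.2].

**Theorem 3.1** *Let $\mathcal H=\mathcal K=\mathbb C$, $S=I$, $\phi(u)=\xi u+1-\xi$ and $u_0=1$. Let $\mathcal P$ be the set of $C^\infty$ pseudomonotone $L$-Lipschitz operators with $\Gamma=\{0\}$. The corresponding runs are normalised and lie in the closed unit disc. Moreover:*

(i) *For any points $y_1,\dots,y_N$ of the closed unit disc, any $\varepsilon>0$ and any $n_0$, there are $\mathcal A\in\mathcal P$ and indices $n_0<n_1<\dots<n_N$ with $|u_{n_k}-y_k|<\varepsilon$ for $k=1,\dots,N$.*

(ii) *For each $\varepsilon_0\in(0,2)$ there is $f:\mathbb N\to\mathbb N$ such that, for every $M$, some $\mathcal A\in\mathcal P$ gives $\operatorname{diam}\{u_n,\dots,u_{n+f(n)}\}>\varepsilon_0$ for all $n\le M$.*

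The operator will rotate the plane at a speed that depends on the angle and almost vanishes on a few short arcs. Nearly all of the weight $\sum\psi_n$ is spent on the longest of these arcs, and its position determines the radius of the orbit. The arcs are then removed one at a time, on separated time scales. The functions $\chi_k$ below are correctors of the kind used in averaging theory.

*Proof* Condition (3.1) holds with $p=0$. If $\rho>0$, the operator $\mathcal Au=-i\rho(u)u$ is pseudomonotone, because

$$\langle\mathcal Au,v-u\rangle=-\rho(u)\langle iu,v\rangle,\qquad\langle\mathcal Av,v-u\rangle=-\rho(v)\langle iu,v\rangle.$$

Its only zero is $0$. We construct such an operator with $|u_{n_k}-y_k|<7\varepsilon$, which suffices for (i).

**Step 1: Arcs and correctors.** After a small perturbation, the moduli $R_k=|y_k|$ are distinct and lie in $(0,1)$. Put $\gamma_0=0$ and $\gamma_k=-\arccos R_k$. Choose $\mu\in(0,1/10)$ with $\cos\gamma_k>6\mu$ and $-\sin\gamma_k>2\mu$ for $k\ge1$. Decrease $\varepsilon$ so that $\varepsilon<\mu$ and the arcs $[\gamma_k-\varepsilon,\gamma_k+\varepsilon]$, $0\le k\le N$, are disjoint. On all of these arcs $\cos\theta>5\mu$. On the $k$th arc, for $k\ge1$, we also have $-\sin\theta>\mu$ and $|\cos\theta-R_k|\le\varepsilon$.

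Set $\ell_0=\ell_1=\varepsilon/3$ and, for $k\ge1$,

$$\sigma_k=\frac{\varepsilon\mu\ell_k}{8},\qquad M_k=\frac{2}{\mu\sigma_k},\qquad\ell_{k+1}=\min\left\{\ell_k,\frac1{6NM_k}\right\}.$$

Define the following sets of angles modulo $2\pi$:

$$I_k=[\gamma_k-\ell_k,\gamma_k+\ell_k],\qquad U_k=(\gamma_k-2\ell_k,\gamma_k+2\ell_k),\qquad V_k=\bigcup_{k<j\le N}U_j.$$

For $1\le k\le N$ there is a smooth $2\pi$-periodic function $\chi_k$ with $|\chi_k|\le8$ and

$$\chi_k'\ge-8/\ell_k\ \text{everywhere},\quad\chi_k'\ge1\ \text{off }I_k,\quad\chi_k'\ge M_k\ \text{on }V_k,\quad\chi_k'=1\ \text{where }\sin\theta\ge0. \tag{3.2}$$

To obtain it, take $\chi_k(0)=0$ and $\chi_k'=1+P-Q$ with smooth $P$ and $Q$. The function $P$ takes values in $[0,M_k]$, equals $M_k$ on $V_k$, and is supported within $3\ell_j$ of the points $\gamma_j$, $j>k$. Thus $\int P\le1$. The function $Q$ takes values in $[0,8/\ell_k]$, is supported in $I_k$, and has $\int Q=2\pi+\int P<8$. Note that $\sigma_k|\chi_k|\le\varepsilon$.

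**Step 2: The iteration in polar coordinates.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\mu,\infty)$. Let $\delta\in(0,\varepsilon/4)$ be a small number, to be fixed below. Call a smooth periodic $h\ge0$ *admissible* if $\|h\|_\infty+\|h'\|_\infty<\delta$, and put

$$\mathcal A_hu=-\frac{i}{\tau_0}\,\zeta(|u|)\,h(\arg u)\,u.$$

For small $\delta$, all these operators are smooth and $(L/2)$-Lipschitz. They need not be pseudomonotone. However, $\langle\mathcal A_hw,w\rangle=0$, so (2.3) holds with $y=p=0$, and their runs satisfy $|u_n|\le1$.

Write $u_n=r_ne^{i\theta_n}$. For the rest of this step, suppose that $r_n\ge\mu$ and that $n$ exceeds a threshold independent of $h$. Then $w_n=(1+ih(\theta_n))u_n$, and

$$\frac{u_{n+1}}{u_n}=1+\alpha_n\left(\frac{e^{-i\theta_n}}{r_n}-1\right)+\beta_n\big(i-h(\theta_n)\big),\qquad\beta_n:=(1-\psi_n)\,h\big(\theta_n+\arctan h(\theta_n)\big).$$

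Since $|h'|\le1/2$ and $\psi_n\le1/2$, we have $h(\theta_n)/4\le\beta_n\le2h(\theta_n)$. Take $\theta_{n+1}-\theta_n$ to be the principal argument of $u_{n+1}/u_n$. Taylor's formula gives

$$\begin{aligned}r_{n+1}-r_n&=\alpha_n(\cos\theta_n-r_n)+e_n,\\\theta_{n+1}-\theta_n&=\beta_n-\alpha_nr_n^{-1}\sin\theta_n+e_n',\\\chi_k(\theta_{n+1})-\chi_k(\theta_n)&=\chi_k'(\theta_n)\big(\beta_n-\alpha_nr_n^{-1}\sin\theta_n\big)+e_{n,k}'',\end{aligned} \tag{3.3}$$

where $|e_n|+|e_n'|+|e_{n,k}''|\le C(\alpha_n^2+\delta\beta_n)$. The constant $C$ depends only on $\mu$ and $\chi_1,\dots,\chi_N$. Fix $\delta$ so small that also $C\delta\le\frac12\min_k\sigma_k$. Then, for large $n$,

$$|e_n|+|e_n'|+|e_{n,k}''|\le\tfrac12\varepsilon\alpha_n+\tfrac12\sigma_k\beta_n. \tag{3.4}$$

Suppose that $h=0$ on $I_k$. Then $\chi_k'(\theta_n)\beta_n\ge\beta_n$. By (3.2) and the choice of $\sigma_k$ and $M_k$,

$$-\sigma_k\chi_k'(\theta_n)\,r_n^{-1}\sin\theta_n\ge2\cdot\mathbf 1_{V_k}(\theta_n)-\varepsilon.$$

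Suppose in addition that $h\ge c>0$ on a set $Z$. For $\theta_n\in Z$ we have $\frac12\sigma_k\beta_n\ge\sigma_kc/8\ge2\alpha_n$ once $n$ is large. Combining these facts with (3.3) and (3.4), we obtain

$$\sigma_k\big(\chi_k(\theta_{n+1})-\chi_k(\theta_n)\big)-|e_n|\ge2\alpha_n\big(\mathbf 1_{V_k\cup Z}(\theta_n)-\varepsilon\big). \tag{3.5}$$

The threshold on $n$ in (3.5) depends on $h$ only through $c$.

**Step 3: The iterates avoid the origin.** For $0\le k\le N$, let $s_k\ge0$ be a smooth periodic function whose zero set is $I_k\cup\dots\cup I_N$. Fix an admissible $h_0=\delta_0s_0$ with $\delta_0>0$. We claim that there is $n_*$ with the following property:

$$\text{if }h\ge h_0\text{ is admissible},\ h=0\text{ on }I_N\text{ and }r_{n_*}>\tfrac12,\text{ then }r_n\ge\mu\text{ for all }n\ge n_*. \tag{3.6}$$

The function $h_0$ has a positive minimum on $Z=\{\theta:\cos\theta\le5\mu\}$. Hence (3.5), with $k=N$ and this $Z$, has a threshold $n_*$ common to all such $h$. Put $E_n=r_n+\sigma_N\chi_N(\theta_n)$, so that $|E_n-r_n|\le\varepsilon$. If $n\ge n_*$ and $E_n\ge2\mu$, then $r_n\ge\mu$ and

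$$E_{n+1}\ge E_n+\alpha_n\big(\cos\theta_n+2\cdot\mathbf 1_Z(\theta_n)-2\varepsilon-r_n\big)\ge(1-\alpha_n)E_n+\alpha_n(5\mu-3\varepsilon)\ge2\mu.$$

Since $E_{n_*}>\frac12-\varepsilon>2\mu$, the claim follows by induction.

**Step 4: The iterates sweep a circle.** Let $k\ge1$. Let $h\ge h_0$ be admissible with zero set $I_k\cup\dots\cup I_N$, and suppose that $r_{n_*}>\frac12$. We claim that

$$\text{for every }y\text{ with }|y|=R_k,\text{ we have }|u_n-y|<7\varepsilon\text{ for infinitely many }n. \tag{3.7}$$

Now let $Z$ be the complement of $U_k\cup V_k$. It is compact and $h>0$ on it. By (3.6), inequality (3.5) holds for all large $n$, and $V_k\cup Z$ is the complement of $U_k$. By (3.3),

$$|r_{n+1}-R_k|\le(1-\alpha_n)|r_n-R_k|+\alpha_n\big(\varepsilon+2\cdot\mathbf 1_{V_k\cup Z}(\theta_n)\big)+|e_n|.$$

Therefore $F_n=|r_n-R_k|-\sigma_k\chi_k(\theta_n)$ satisfies

$$F_{n+1}\le F_n-\alpha_n|r_n-R_k|+3\varepsilon\alpha_n\le(1-\alpha_n)F_n+4\varepsilon\alpha_n.$$

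Lemma 2.3 gives $\limsup|r_n-R_k|\le5\varepsilon$.

On $U_k\cup V_k$ we have $-\sin\theta>\mu$, and for $\theta_n\in Z$ the numbers $\beta_n$ are bounded away from zero. In both cases (3.3) and (3.4) give, for large $n$,

$$\tfrac12\mu\alpha_n\le\theta_{n+1}-\theta_n\le3\delta+O(\alpha_n)<\varepsilon.$$

Thus $\theta_n\to\infty$ in steps smaller than $\varepsilon$, and (3.7) follows.

**Step 5: Conclusion.** The run of $\mathcal A_{h_0}$ is constantly equal to $1$, since $\mathcal A_{h_0}1=0$ and $\phi(1)=1$. Define successively $h_k=h_{k-1}+\delta_ks_k$ for $k=1,\dots,N$. Each iterate depends continuously on $\delta_k$. We can therefore take $\delta_k>0$ so small that $h_k$ is admissible and the finitely many strict inequalities

$$r_n>\tfrac12\quad(n\le n_*),\qquad|u_{n_j}-y_j|<7\varepsilon\quad(1\le j<k)$$

are preserved. Step 4 applies to $h_k$ and provides $n_k>n_{k-1}$ with $|u_{n_k}-y_k|<7\varepsilon$.

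Finally, put $\mathcal Au=\mathcal A_{h_N}u-i\delta'u$. For small $\delta'>0$ this operator lies in $\mathcal P$, and its run satisfies the same $N$ inequalities. It also has $u_n\ne0$, hence $u_n\ne w_n$, for $n\le n_N$. This proves (i).

For (ii), take $N=1$ and choose $R_1$ and $\varepsilon$ with $2R_1-14\varepsilon>\varepsilon_0$. By (3.7), the run $\{\bar u_n\}$ of $\mathcal A_{h_1}$ comes within $7\varepsilon$ of both $R_1$ and $-R_1$ infinitely often. Choose $f(n)$ with $\operatorname{diam}\{\bar u_n,\dots,\bar u_{n+f(n)}\}>\varepsilon_0$. For each $M$, the inequalities with $n\le M$ persist for the operator $\mathcal A_{h_1}-i\delta'I\in\mathcal P$ when $\delta'>0$ is small. □

We turn to monotone operators. In the next construction the points $u_n$ lie in a subspace, and the points $w_n$ lie at a small positive distance from it. This gap lets a monotone operator act differently on the two sets of points. We use it to sustain a tiny oscillation, which drives a large one by resonance.

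**Theorem 3.2** *Let $\mathcal H=\mathcal K=\mathbb R^{10}$. There are an orthogonal projection $S$ onto a subspace and a constant mapping $\phi$ with the following property. For every sufficiently small $r>0$, there are a monotone $L$-Lipschitz operator $\mathcal A$ and a point $u_0$ whose run is normalised and satisfies*

$$\mathrm{Fl}_{\kappa/1000}(u)\ge\frac1{100\,r}.$$

*Proof* Write $\mathcal H=X\times X$ with $X=\mathbb R\times\mathbb C\times\mathbb C$, and denote points of $X$ by $p=(t,x,q)$. Let $S(p,p')=(p,0)$ and $\phi\equiv((1,0,0),0)$. Put

$$m=\kappa/10,\qquad0<r\le m^2/2,\qquad\sigma=r/20,\qquad1-2r^2+ir=\nu\omega,$$

where $\nu>0$ and $\omega=e^{i\vartheta}$. Since $\nu^2=1-3r^2+4r^4$ and $\tan\vartheta=r/(1-2r^2)$, we have

$$1-2r^2\le\nu\le1-r^2,\qquad r/2\le\vartheta\le2r.$$

Let $\Pi$ be the projection of $\mathbb C$ onto the disc $\{|x|\le\sigma\}$.

**Step 1: The operator.** Define linear mappings by

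$$Dp=(rt,mx,rq),\qquad\Theta p=(0,0,-irq),\qquad B(p,p')=(\Theta p+Dp',-Dp).$$

Then $B$ is skew and $\|B\|\le r+m\le2m$. The function

$$F(x)=2m\omega\Pi(x)+\frac{(\omega-1)(1-m^2)}m\,x$$

vanishes at $0$ and has Lipschitz constant at most $2m+2r/m\le3m$. On the set

$$E=\{(t,x,q):\tfrac12\le t\le1,\ |x|\le2\sigma,\ |q|\le1\}$$

define

$$\begin{gathered}c(p)=\big(\tfrac12mr^2,\,4mx,\,0\big),\qquad c'(p)=\big(-mr,\,F(x),\,2m\omega\Pi(x)\big),\\W(p)=\big(p-\Theta p-c(p),\ Dp-c'(p)\big).\end{gathered}$$

Set $G(p,0)=(c(p),c'(p))$ for $p\in E$, and set $G=0$ on $W(E)\cup\{0\}$. We check that

$$\|Ga-Gb\|^2\le8m\langle Ga-Gb,a-b\rangle \tag{3.8}$$

for all $a,b$ in $(E\times\{0\})\cup W(E)\cup\{0\}$.

For $a=(p,0)$ and $b=(\tilde p,0)$, the left side is at most $(16+9+4)m^2|x-\tilde x|^2$, and the right side is $32m^2|x-\tilde x|^2$.

Next let $a=(p,0)$ and $b\in W(E)\cup\{0\}$. We have

$$\|Ga\|^2\le\tfrac14m^2r^4+m^2r^2+29m^2(2\sigma)^2\le2m^2r^2,$$

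so it suffices to show that $\langle Ga,a-b\rangle\ge mr^2/4$. For $b=0$, this inner product is $\frac12mr^2t+4m|x|^2\ge mr^2/4$. For $b=W(\tilde p)$, it equals

$$\langle c(p),\,p-\tilde p+\Theta\tilde p+c(\tilde p)\rangle+\langle c'(p),\,c'(\tilde p)-D\tilde p\rangle.$$

The two real coordinates contribute at least $\frac12mr^2(t-\tilde t)+mr^2\tilde t\ge\frac12mr^2$. The complex coordinates contribute at least

$$-16m\sigma^2-(6m\sigma)(8m\sigma)-2m\sigma(2m\sigma+r)\ge-m(22\sigma^2+2\sigma r)>-\tfrac14mr^2.$$

This proves (3.8), as the remaining case is trivial. The positivity of these inner products also shows that $E\times\{0\}$ is disjoint from $W(E)\cup\{0\}$, so $G$ is well defined.

Inequality (3.8) says that $I-G/(4m)$ is nonexpansive. By Lemma 2.2, $G$ extends to $\mathcal H$ with (3.8) preserved. The extension is monotone and $8m$-Lipschitz. Hence

$$\mathcal A=(B+G)/\tau_0$$

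is monotone and Lipschitz with constant $10m/\tau_0=L$, and $0\in\Omega$.

**Step 2: The iteration.** If $u_n=(p,0)$ with $p\in E$, then $w_n=W(p)$ and $v_n=u_n-Bw_n$. Since $\Theta c(p)=0$, the first component of $v_n$ is

$$(I-\Theta+\Theta^2-D^2)p+Dc'(p)=\Big(t-r^2(t+m),\ \ \omega\big[(1-m^2)x+2m^2\Pi(x)\big],\ \ \omega\big[\nu q+2mr\Pi(x)\big]\Big).$$

Take $u_0=((\sqrt{1-\sigma^2},\sigma,0),0)$. The run satisfies (3.1) with the point $0\in\Omega$. Up to and including its first exit from $E\times\{0\}$, it has the form

$$u_n=\big((1-d_n,\ \omega^n\sigma a_n,\ \omega^nb_n),\,0\big),$$

where $0\le d_0\le r^2$, $a_0=1$, $b_0=0$ and

$$\begin{aligned}d_{n+1}&=(1-\psi_n)\big(d_n+r^2(1-d_n+m)\big),\\a_{n+1}&=(1-\psi_n)\big((1-m^2)a_n+2m^2\min\{a_n,1\}\big),\\b_{n+1}&=(1-\psi_n)\big(\nu b_n+\tfrac1{10}mr^2\min\{a_n,1\}\big).\end{aligned} \tag{3.9}$$

By induction, $d_n\ge0$, $0<a_n\le2$ and $0\le b_n\le m/10$. So the exit occurs at the first index $n_2$ with $d_{n_2}>\frac12$. For $n<n_2$,

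$$d_n+\tfrac12r^2-\psi_n\le d_{n+1}\le(1-\psi_n)(d_n+2r^2). \tag{3.10}$$

The left inequality and $\psi_n\to0$ show that $n_2$ is finite.

**Step 3: Growth of the oscillation.** The recursion for $a_n$ does not involve $r$. For all large $n$ we have $(1-\psi_n)(1+m^2)\ge1+m^2/2$. From then on, its solution grows geometrically while it is below $1$, and it cannot fall below $1$ again. Hence there is $n_1$, independent of $r$, with $a_n\ge1$ for $n\ge n_1$.

Take $r$ so small that $(2n_1+1)r^2\le1/10$. By (3.10), $d_{n_1}\le1/10$ and $n_2-n_1>1/(5r^2)$. With $\lambda=m/30$, we claim that

$$b_n\ge\lambda(d_n-d_{n_1}),\qquad n_1\le n\le n_2. \tag{3.11}$$

This is clear for $n=n_1$. If it holds for some $n<n_2$, then $d_n-d_{n_1}\le\frac12$, and (3.9) and (3.10) give

$$\begin{aligned}b_{n+1}&\ge(1-\psi_n)\lambda\big((1-2r^2)(d_n-d_{n_1})+3r^2\big)\\&\ge(1-\psi_n)\lambda\,(d_n+2r^2-d_{n_1})\ge\lambda(d_{n+1}-d_{n_1}).\end{aligned}$$

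**Step 4: Counting.** Let $\ell=\lfloor1/(20r^2)\rfloor$. For $n_2-\ell\le n\le n_2$, relation (3.10) gives $d_n\ge2/5$, and then (3.11) gives $b_n\ge\kappa/1000$. Let $j=\lceil\pi/(2\vartheta)\rceil\le4/r$. Then $\cos(j\vartheta)\le0$, so

$$\|u_{n+j}-u_n\|\ge|\omega^jb_{n+j}-b_n|\ge\kappa/1000$$

whenever $n$ and $n+j$ both lie in this range. Thus $u_0,\dots,u_{n_2}$ has at least $\lfloor\ell/j\rfloor$ fluctuations of size $\kappa/1000$. For small $r$ this number is at least $1/(100r)$. □

The next two theorems show that Theorem 3.2 cannot be strengthened to a failure of metastability, or to fluctuations of larger order than $\kappa$. The first combines the ultraproduct method of Avigad and Iovino [1] with a standard convergence argument (cf. [9, 17]). It does not give an explicit rate.

**Theorem 3.3** *Let $\mathcal M$ be the family of all normalised runs, in arbitrary real Hilbert spaces, for which $\mathcal A$ is monotone and $S$ is averaged with constant $\psi$. Then $\mathcal M$ has a uniform rate of metastability.*

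*Proof* Suppose not. Then there are $\varepsilon$, $f$ and runs $u^j\in\mathcal M$ with

$$\operatorname{diam}\{u^j_n,\dots,u^j_{n+f(n)}\}>\varepsilon,\quad\forall\,n\le j. \tag{3.12}$$

Translate each problem so that (3.1) holds with $p=0$. The mappings $u\mapsto w$, $u\mapsto v$, $J$, $S$ and $\phi$ of these problems are uniformly Lipschitz. The first four fix $0$, and $\|\phi(0)\|\le1$. They therefore induce mappings on the ultraproduct of the spaces along a free ultrafilter, which is again a Hilbert space.

The induced mappings satisfy (2.1), (2.2), and (2.3) with $p=Jy$. Also, $J$ is nonexpansive and $\phi$ is $\xi$-Lipschitz. The points $u_n=(u_n^j)_j$ are bounded and satisfy $u_{n+1}=\psi_n\phi(u_n)+(1-\psi_n)Sv_n$. We show that they converge.

Let $\hat\Omega$ be the set of common fixed points of the induced $J$ and $S$. It is closed and convex and contains $0$. Let $z=P_{\hat\Omega}\phi(z)$, and put $\varrho_n=\|u_n-w_n\|+\|v_n-Sv_n\|$. With $c=\frac12\min\{1-\kappa^2,\psi\}$, relations (2.1)–(2.3) give

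$$\|Sv_n-z\|^2\le\|u_n-z\|^2-c\varrho_n^2,\qquad\|Sv_n-u_n\|\le2\varrho_n. \tag{3.13}$$

They also give $\|u_n-Ju_n\|\le\varrho_n/(1-\kappa)$ and $\|u_n-Su_n\|\le4\varrho_n$.

Fix $\delta>0$. On the set of indices with $\langle\phi(z)-z,u_n-z\rangle\ge\delta$, the numbers $\varrho_n$ are bounded away from zero. Otherwise weak compactness and Lemma 2.1 would give $y\in\hat\Omega$ with $\langle\phi(z)-z,y-z\rangle\ge\delta$, contrary to the definition of $z$. Since $\|u_{n+1}-u_n\|\le2\varrho_n+2\psi_n$, there is consequently a constant $C$ with

$$\langle\phi(z)-z,u_{n+1}-z\rangle\le\delta+C\varrho_n+C\psi_n,\quad\forall\,n.$$

For large $n$ it follows that

$$\begin{aligned}\|u_{n+1}-z\|^2&\le\|\psi_n(\phi(u_n)-\phi(z))+(1-\psi_n)(Sv_n-z)\|^2+2\psi_n\langle\phi(z)-z,u_{n+1}-z\rangle\\&\le(1-\alpha_n)\|u_n-z\|^2-\tfrac c2\varrho_n^2+2\psi_n(\delta+C\varrho_n+C\psi_n)\\&\le(1-\alpha_n)\|u_n-z\|^2+2\delta\psi_n+O(\psi_n^2).\end{aligned}$$

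As $\delta$ is arbitrary, Lemma 2.3 gives $u_n\to z$.

Choose $n$ with $\operatorname{diam}\{u_n,\dots,u_{n+f(n)}\}<\varepsilon$. The same inequality holds for $u^j$ for all $j$ in a set of the ultrafilter, and so for some $j\ge n$. This contradicts (3.12). □

**Theorem 3.4** *Let $\psi_n=(n+2)^{-a}$ with $0<a<1$, and consider the runs in $\mathcal M$ with constant $\phi$. Then $\mathrm{Fl}_\varepsilon$ is uniformly bounded*

(i) *on all these runs, if $\varepsilon>2\kappa/\sqrt{1-\kappa^2}$;*

(ii) *on those with $S=I$ or $\mathcal A=0$, for every $\varepsilon>0$.*

*Proof* Let $\phi\equiv e$, and let $p$ be as in (3.1). The mapping $R=SJ$ is nonexpansive and fixes $p$. We compare $u_n$ with Browder's points

$$z_n=\psi_ne+(1-\psi_n)Rz_n,$$

which satisfy $\|z_n-p\|\le1$.

We first recall the argument of [8]. We have $(I-R)z_n=s_n(e-z_n)$, where $s_n=\psi_n/(1-\psi_n)$ is decreasing. For $k<n$, monotonicity of $I-R$ gives

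$$(s_k-s_n)\langle z_k-e,z_n-z_k\rangle\ge s_n\|z_n-z_k\|^2\ge0.$$

Hence $\|z_n-z_k\|^2\le\|z_n-e\|^2-\|z_k-e\|^2$, and so

$$\mathrm{Fl}_\delta(\{z_n\})\le4/\delta^2,\quad\forall\,\delta>0. \tag{3.14}$$

Subtracting the equations for $z_n$ and $z_{n+1}$ gives $\|z_{n+1}-z_n\|\le2(\psi_n-\psi_{n+1})/\psi_{n+1}=o(\psi_n)$. Here and below, $o(\psi_n)$ denotes a sequence that does not depend on the run. Put $E_n=\|u_n-z_n\|^2$. Since $u_{n+1}-z_n=(1-\psi_n)(Sv_n-SJz_n)$,

$$E_{n+1}\le(1-\psi_n)\|v_n-Jz_n\|^2+o(\psi_n). \tag{3.15}$$

(i) By (3.15) and Lemma 2.4,

$$\begin{aligned}E_{n+1}&\le(1-\psi_n)\big(E_n+\kappa^2\|u_n-w_n\|^2\big)+o(\psi_n),\\\|u_{n+1}-p\|^2&\le(1-\psi_n)\big(\|u_n-p\|^2-(1-\kappa^2)\|u_n-w_n\|^2\big)+\psi_n.\end{aligned}$$

Put $\lambda=\kappa^2/(1-\kappa^2)$ and $b_n=E_n+\lambda\|u_n-p\|^2$. Then $b_0\le4+\lambda$ and

$$b_{n+1}\le(1-\psi_n)b_n+\lambda\psi_n+o(\psi_n).$$

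Every such sequence is dominated by the solution of the corresponding equality with initial value $4+\lambda$. Let $\delta=(\varepsilon-2\sqrt\lambda)/3$. By Lemma 2.3 there is $n_*$, independent of the run, with $\|u_n-z_n\|\le\sqrt\lambda+\delta$ for $n\ge n_*$. Each $\varepsilon$-fluctuation of $\{u_n\}$ that starts at or after $n_*$ is then a $\delta$-fluctuation of $\{z_n\}$. By (3.14), $\mathrm{Fl}_\varepsilon(u)\le n_*+4/\delta^2$.

(ii) If $\mathcal A=0$, the proof of (i) applies with $\kappa=0$. If $S=I$, then $\|z_n-Jz_n\|\le2\psi_n$. Any vectors $x,y$ satisfy $\kappa^2\|x\|^2-\|x-y\|^2\le\lambda\|y\|^2$. Hence (2.3) and (3.15) give

$$E_{n+1}\le(1-\psi_n)E_n+4\lambda\psi_n^2+o(\psi_n).$$

Thus $E_n\to0$ uniformly over the runs, and (3.14) applies as before. □

## 4 Applications

**Application to pseudomonotone equilibrium problems:**

The theorem of [9] makes four assumptions on $g$. It is pseudomonotone with $g(u,u)=0$, weakly sequentially upper semicontinuous in its first variable, and convex and subdifferentiable in its second. It also satisfies the Lipschitz-type condition

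$$g(u,w)\le g(u,v)+g(v,w)+\lambda_1\|u-v\|^2+\lambda_2\|v-w\|^2.$$

In finite dimension, $g(u,v)=\langle\mathcal Au,v-u\rangle$ has all these properties whenever $\mathcal A$ is pseudomonotone and $L$-Lipschitz with $L\le2\min\{\lambda_1,\lambda_2\}$. Applying Theorems 3.1 and 3.2 with $L=\min\{2\lambda_1,2\lambda_2,\eta/\tau_0\}$ gives the following.

**Corollary 4.1** *Fix any $\lambda_1,\lambda_2,\tau_0>0$, $\eta\in(0,1)$, $\xi\in[0,1)$ and weights satisfying (1.3). Consider the normalised runs that satisfy the hypotheses of [9, Theorem 3.3] with these parameters.*

(i) *They have no uniform rate of metastability, even if $\mathcal H=\mathbb R^2$, $S=I$, $g$ is smooth and the solution is unique.*

(ii) *For some $\varepsilon>0$ they have no uniform bound on $\mathrm{Fl}_\varepsilon$, even if $\mathcal H=\mathbb R^{10}$, $g$ is monotone, $S$ is an orthogonal projection and $\phi$ is constant.*

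**Application to monotone variational inequality problems:**

Theorems 3.2 and 3.4 locate the scale at which fluctuation bounds break down.

**Corollary 4.2** *Let $\kappa=\tau_0L\le\eta$ and $\psi_n=(n+2)^{-a}$ with $0<a<1$. Consider all normalised runs with $\mathcal A$ monotone and $L$-Lipschitz, $S$ firmly nonexpansive and $\phi$ constant (with $\xi=0$). Let $\varepsilon_*$ be the infimum of those $\varepsilon$ for which $\mathrm{Fl}_\varepsilon$ is uniformly bounded on these runs. Then*

$$\frac{\kappa}{1000}\le\varepsilon_*\le\frac{2\kappa}{\sqrt{1-\kappa^2}}.$$

**Remark 4.1** In Theorem 3.2 and the statements derived from it, condition (3.1) is read with $\xi=0$, the Lipschitz constant of the constant mapping $\phi$. To meet (3.1) with a prescribed $\xi>0$, one rescales the example by $1-\xi$, which multiplies the size of the fluctuations by the same factor.

## 5 Illustration

The experiment in [9] uses harmonic weights. For these weights we can determine how fast the fluctuations accumulate.

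**Example 5.1** Let $\psi_n=1/(n+2)$, $\xi=0$, $0<\psi\le1$ and $0<\varepsilon\le\kappa/1000$. Consider the normalised runs with $\mathcal A$ pseudomonotone and $S$ $\psi$-strongly quasi-nonexpansive. The largest possible number of $\varepsilon$-fluctuations among $u_0,\dots,u_n$ has order $\sqrt n$. This order is attained with monotone operators and an orthogonal projection.

For the lower bound, use the run of Theorem 3.2. For $k<n_2$, relation (3.9) gives

$$(k+2)d_{k+1}\ge(k+1)(d_k+r^2/2).$$

Hence $d_k\ge kr^2/4$ for $k\le n_2$, and so $n_2\le3/r^2$. Taking $r=\sqrt{3/n}$ with $n$ large produces at least $\sqrt n/200$ fluctuations among $u_0,\dots,u_n$.

For the upper bound, note that (3.13) holds for each of the runs considered, with $z$ replaced by the point $p$ of (3.1). It gives

$$\|u_{k+1}-p\|^2\le\|u_k-p\|^2+\psi_k-\tfrac c2\varrho_k^2.$$

Thus $\sum_{2^j\le k<2^{j+1}}\varrho_k^2\le4/c$ for every $j$. The Cauchy–Schwarz inequality on each block gives $\sum_{k<n}\varrho_k=O(\sqrt n)$. Since $\|u_{k+1}-u_k\|\le2\varrho_k+2\psi_k$, the polygon $u_0,\dots,u_n$ has length $O(\sqrt n)$. It therefore has $O(\sqrt n/\varepsilon)$ fluctuations of size $\varepsilon$.

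**Remark 5.1** We have not optimised the constants, and the exact value of $\varepsilon_*$ in Corollary 4.2 is left open. The upper bounds in this paper are proved for variational inequalities with $\tau_0L\le\eta$, not for general bi-functions or larger initial step sizes.
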